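\documentclass[aps,pre,twocolumn,showpacs]{revtex4}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Qdet}{Qdet}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Universality of Orthogonal-Unitary and Symplectic-Unitary Crossovers from the Sine Limit of the Initial Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a direct proof of the results of Kumar and Pandey on orthogonal-unitary and symplectic-unitary crossovers of Gaussian, Laguerre and Jacobi type. For even dimension $N$ and any initial weight with finite moments, the $n$-level correlation functions are quaternion determinants. We prove that their bulk limits are universal under explicit smoothness, scale and tail conditions on the weights, taking as input, as Kumar and Pandey do, the sine-kernel limit of the initial ensemble. No skew-orthogonal polynomials are constructed. The key fact is that the unfolded one-body generator is bounded, uniformly in $N$, on polynomials of degree less than $N$.
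\end{abstract}

\pacs{05.45.Mt, 02.10.Yn, 05.40.$-$a}
\maketitle

The level statistics of complex nuclei, chaotic billiards and mesoscopic cavities depend on whether time reversal is a symmetry \cite{RM,Bnkr}. If it is, they are modeled by an orthogonal or a symplectic ensemble (OE or SE) of random matrices, and otherwise by a unitary ensemble (UE). A weakly broken symmetry is described by starting Dyson's Brownian motion \cite{Dys} from an OE or SE and letting it relax towards the UE for a time $\tau$. These crossovers were solved for Gaussian ensembles by Pandey and Mehta \cite{PM} and for circular ensembles by Pandey and Shukla \cite{PS}. See \cite{FNH,Kat} for Laguerre weights, spectral edges and several times, and \cite{EZ} for a recent proof of gap universality in the OE-UE crossover of Wigner matrices.

Kumar and Pandey \cite{KP,KP2} treated the Gaussian, Laguerre and Jacobi crossovers together, with an arbitrary initial weight. They found one quaternion-determinant formula for all finite-$N$ correlations, and found that the unfolded limits depend only on a rescaled parameter $\lambda$. Their derivation introduces $\tau$-dependent skew-orthogonal polynomials, expands the pair kernel in an infinite series of dual functions, and applies Dyson's integration theorems. The limit is obtained in \cite{KP} by applying the leading parts of certain one-body operators to the known limit at $\tau=0$. That step is formal, since one of the operators runs a diffusion backwards.

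We prove both results here, working with a single polynomial $K(x,y)$ that does not depend on $\tau$. At finite $N$, a finite-rank change of a matrix replaces the skew-orthogonal polynomials, the infinite series and Dyson's theorems. This algebra is that of \cite{TW,Rains,BS}, and we give it in full. For large $N$ we show that the backward diffusion is the exponential of a bounded operator, so that the limit can be taken term by term. The three families are treated at once, without asymptotics of special functions. As in \cite{KP}, $N$ is even and the limit at $\tau=0$ is an input. The regularity of the weights, left implicit there, is stated in (\ref{smooth}) and (\ref{tail}).

The eigenvalues lie in $J=\mathbb R$, $[0,\infty)$ or $[-1,1]$ for the Gaussian, Laguerre and Jacobi families. The respective equilibrium weights $w_{\rm eq}$ are $e^{-x^2}$, $x^{2a+1}e^{-2x}$ and $(1-x)^{2a+1}(1+x)^{2b+1}$, with $a,b>-1$, and the diffusion coefficients $D$ are $1/2$, $x/2$ and $1-x^2$. The one-body generator is
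\begin{equation}
L=D\partial^2+F\partial,\qquad F=D'+D(\log w_{\rm eq})'.
\end{equation}
It equals $-w_{\rm eq}^{-1/2}\mathcal H_xw_{\rm eq}^{1/2}$ in the notation of \cite{KP}. Since $F$ is affine, $L$ preserves the polynomials of degree less than $N$, and $T=e^{\tau L}$ is invertible on them. For $\tau>0$ we write $Tf(u)=\int p(u,x)f(x)\,dx$, where $p$ is the transition density of the diffusion.

We use two classical properties of $p$. First, the derivatives of the eigenpolynomials of $L$ are eigenpolynomials of $L+D'\partial$, which belongs to the same family. If $\tilde p$ is its transition density, the eigenfunction expansions give
\begin{equation}\label{shift}
\partial_up(u,x)=-e^{\tau F'}\partial_x\tilde p(u,x).
\end{equation}
Second, $p$ and $\partial_up$ are bounded in $u$ for each interior $x$, and their absolute moments in $x$ grow at most polynomially in $u$. Indeed $p$ is, in the three cases, a Gaussian, a mixture of gamma densities with Poisson weights of mean proportional to $u$, and $w_{\rm eq}(x)$ times a smooth function on $[-1,1]^2$. This justifies all interchanges of integrals at fixed $N$.

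Let $w\ge0$ be the initial weight. Put $W=w$ for the OE and $W=w^2$ for the SE, and suppose that $W$ has positive mass and finite moments. Write $\Delta(u)=\prod_{j<k}(u_k-u_j)$. The OE has $N$ ordered levels with density $Z_N^{-1}\Delta\prod W(u_j)$. The SE has $N/2$ ordered double levels with density $Z_N^{-1}\Delta^4\prod W(u_j)$. We denote the initial average by $\langle\cdot\rangle_N$. With $\epsilon=\frac12\sgn$, define for the OE and SE respectively
\begin{equation}\label{omega}
\omega(f,g)=\begin{cases}
\iint\epsilon(u-v)\,(wf)(u)\,(wg)(v)\,du\,dv,\\[2pt]
\frac12\int(f'g-fg')\,w^2\,du.
\end{cases}
\end{equation}
In both cases de Bruijn's formula \cite{dB} reads
\begin{equation}\label{dB}
\Pf[\omega(f_j,f_k)]=\frac{Z_N}{(-2)^{N/2}}
\left\langle\frac{\det[f_k(u_j)]}{\Delta(u)}\right\rangle_N.
\end{equation}
The ratio involves all $N$ levels and is defined by continuity at double levels.

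The Brownian motion towards the UE is an evolution of free fermions. Its joint probability density (jpd), which defines the crossover ensemble, is
\begin{equation}
\mathcal P(x;\tau)\propto\Delta(x)
\left\langle\frac{\det[p(u_j,x_k)]}{\Delta(u)}\right\rangle_N.
\end{equation}
With $p_x=p(\cdot,x)$, formula (\ref{dB}) turns this into
\begin{equation}\label{jpd}
\mathcal P\propto\Delta(x)\Pf[G(x_j,x_k)],\quad G(x,y)=\omega(p_x,p_y).
\end{equation}

We now introduce the kernels. Let $\mathbf e(x)$ be the column $(1,x,\dots,x^{N-1})^{\top}$ and let $M=\omega(\mathbf e,\mathbf e^{\top})$, which is invertible by (\ref{dB}). Put
\begin{equation}
K(x,y)=\mathbf e(x)^{\top}M^{-1}\mathbf e(y),\quad \Omega f(x)=\omega(p_x,f),
\end{equation}
\begin{equation}\label{kernels}
\begin{gathered}
A_N=T_x^{-1}T_y^{-1}K,\qquad S_N=-T_x^{-1}\Omega_yK,\\
B_N=-G-\Omega_x\Omega_yK.
\end{gathered}
\end{equation}
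The finite-$N$ result concerns the correlation functions $R_n=\frac{N!}{(N-n)!}\int\mathcal P\,dx_{n+1}\cdots dx_N$. \emph{For even $N$, $\tau>0$, any $w$ as above and interior points $x_j$ of $J$,}
\begin{equation}\label{Rn}
R_n=\Qdet\begin{bmatrix}S_N(x_j,x_k)&A_N(x_j,x_k)\\
B_N(x_j,x_k)&S_N(x_k,x_j)\end{bmatrix}_{j,k\le n}.
\end{equation}
Here Qdet is the Pfaffian of the matrix obtained on multiplying each block on the right by $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

To prove this, set $\phi=T^{-1}\mathbf e$ and $\psi=\Omega\mathbf e$. Then $\det[\phi_j(x_k)]\propto\Delta(x)$, and $T\phi=\mathbf e$ gives
\[
\int G(x,y)\phi(y)\,dy=\psi(x),\qquad\int\phi\psi^{\top}dx=M.
\]
Integrate $\mathcal P$ in every variable against $d\nu=dx+\sum_{j\le n}z_j\delta_{x_j}$. As $\mathcal P$ vanishes at coincident points, the result is affine in each $z_j$. Its constant term is $1$, and the coefficient of $z_1\cdots z_n$ is $R_n$. When the Pfaffian in (\ref{jpd}) is expanded, all pairings contribute equally, so the result is proportional to
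\[
\Pf\iint\phi(x)G(x,y)\phi(y)^{\top}d\nu\,d\nu=\Pf(M+YXY^{\top}).
\]
Here $Y$ has columns $\phi(x_1),\dots,\phi(x_n),\psi(x_1),\dots,\psi(x_n)$ and, with $z={\rm diag}(z_j)$ and $\mathbf G=[G(x_j,x_k)]$,
\[
X=\begin{bmatrix}z\mathbf Gz&z\\-z&0\end{bmatrix},\qquad
-X^{-1}=\begin{bmatrix}0&z^{-1}\\-z^{-1}&-\mathbf G\end{bmatrix}.
\]
Now
\begin{equation}\label{rank}
\frac{\Pf(M+YXY^{\top})}{\Pf M}
=\frac{\Pf(-X^{-1}-Y^{\top}M^{-1}Y)}{\Pf(-X^{-1})}.
\end{equation}
Indeed the squares agree because $\det(1+PQ)=\det(1+QP)$, and both sides are polynomials in $Y$ equal to $1$ at $Y=0$. Reorder the indices so that $\psi(x_j)$ follows $\phi(x_j)$. Then $\Pf(-X^{-1})=1/(z_1\cdots z_n)$. Dividing (\ref{rank}) by $z_1\cdots z_n$ and letting all $z_j\to\infty$ gives (\ref{Rn}).

The kernels of \cite{KP} are $w(x)w(y)A_N$, $w(x)S_N/w(y)$ and $B_N/[w(x)w(y)]$, and these factors cancel in (\ref{Rn}). Equation (\ref{kernels}) is their one-body evolution law, with $\boldsymbol O=w^{-1}T^\dagger w$. Their skew-orthogonal polynomials are the entries of $\phi$ when $\mathbf e$ is replaced by a basis of successive degrees in which $M$ has normal form. At $\tau=0$, in their normalization, $A^{(0)}=w(x)w(y)K$ and
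\begin{equation}\label{S0}
S^{(0)}(x,y)=\begin{cases}
-\int\epsilon(y-v)A^{(0)}(x,v)\,dv&\text{(OE)},\\
\partial_yA^{(0)}(x,y)&\text{(SE)}.
\end{cases}
\end{equation}
This is the usual scalar kernel of the initial ensemble.

We turn to large $N$, allowing $w$, $a$, $b$ and the observation point $x_0$ to depend on $N$. Let $\rho=R_1(x_0;0)$ be the initial level density, counted with multiplicity. Choose $\tau$ so that
\begin{equation}\label{lambda}
\lambda=\rho\sqrt{\tau D(x_0)}
\end{equation}
has a fixed positive value. From now on we take $\rho(x-x_0)$ as the variable and call it $x$ again. We also divide $w$ and $L$ by constants so that $w(0)=D(0)=1$. Then $T=e^{tL}$ with $t=\lambda^2$, and the preceding formulas hold in the new variable. Constants $C$ are independent of $N$ and may change from line to line.

We assume that, for some fixed $\alpha>0$, the \emph{window} $|x|\le\alpha N$ lies in the interior of $J$, and that on it $w$ is positive and twice continuously differentiable, with
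\begin{equation}\label{smooth}
|(\log w)'|+N|(\log w)''|+|(\log w_{\rm eq})'|\le C_0
\end{equation}
for a fixed $C_0$. This says that the potentials vary on the scale of $N$ level spacings. Far away we require only
\begin{equation}\label{tail}
\int(1+|x|)^NW(x)\,dx\le e^{o(N^2)}.
\end{equation}
The input at $\tau=0$ is the locally uniform limit
\begin{equation}\label{input}
S^{(0)}(x,y)\to S(x-y),\qquad S(r)=\frac{\sin\pi r}{\pi r}.
\end{equation}
\emph{Under (\ref{smooth})--(\ref{input}), as $N\to\infty$ through even values, the unfolded correlation functions converge locally uniformly to}
\begin{equation}\label{limit}
\Qdet\begin{bmatrix}S(x_j-x_k)&A(x_j-x_k;\lambda)\\
B(x_j-x_k;\lambda)&S(x_j-x_k)\end{bmatrix}_{j,k\le n},
\end{equation}
\emph{where, with upper signs for OE-UE and lower signs for SE-UE,}
\begin{align}
A(r;\lambda)&=-\frac1\pi\int_0^\pi k^{\pm1}\sin kr\;e^{2\lambda^2k^2}dk,\label{A}\\
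B(r;\lambda)&=-\frac1\pi\int_\pi^\infty k^{\mp1}\sin kr\;e^{-2\lambda^2k^2}dk.\label{B}
\end{align}
For the proof we control in turn the three objects in (\ref{kernels}), namely $T^{-1}$, $p$ and $K$.

We begin with $T^{-1}$. The polynomial $D$ is the product of the factors $1-x/x_e$ over the finite endpoints $x_e$ of $J$, and $|x_e|\ge\alpha N$. The affine function $F$ is bounded on the window by (\ref{smooth}). Hence $F(0)$, $NF'$, $ND'(0)$ and $N^2D''$ are bounded. It suffices to prove (\ref{limit}) along subsequences on which $F(0)\to\mu$ and $c_N=w'(0)\to c$. Then $w\to e^{cx}$ locally uniformly, and the coefficients of $L$ tend to those of $L_\infty=\partial^2+\mu\partial$.

For a large constant $\kappa$, fixed below, define
\begin{equation}
\|q\|=\sup_{j\ge0}\kappa^{-j}|q^{(j)}(0)|.
\end{equation}
In two variables we use $\kappa^{-j-k}|\partial_x^j\partial_y^kq(0,0)|$ instead. If $\deg q<N$, then $\|q'\|\le\kappa\|q\|$ and
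\begin{equation}\label{growth}
|q(x)|\le C\|q\|\min\{e^{\kappa|x|},(1+|x|)^N\}
\end{equation}
for complex $x$, and similarly in each of two variables. Leibniz's rule gives, at the origin,
\[
(Lq)^{(j)}=q^{(j+2)}+(jD'+F)q^{(j+1)}+\left[\tbinom j2D''+jF'\right]q^{(j)}.
\]
Only $j<N$ matters, and for these $j$ all the coefficients are bounded. Thus
\begin{equation}\label{bounded}
\|Lq\|\le C\|q\|\qquad(\deg q<N).
\end{equation}
Suppose that $\deg q_N<N$, $\|q_N\|\le C$ and $q_N\to q$ on the real line. By (\ref{growth}) and Montel's theorem, $q$ is entire and all Taylor coefficients converge. By (\ref{bounded}) we may pass to the limit term by term in
\begin{equation}\label{back}
T^{-1}q_N=\sum_{k\ge0}\frac{(-tL)^k}{k!}q_N\to e^{-tL_\infty}q.
\end{equation}
The norms stay bounded and the convergence is locally uniform. The same holds in two variables.

The forward density needs only standard facts about diffusions. For $|x|\le l$, with $l$ fixed, and all $u\in J$, we claim that
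\begin{equation}\label{heat}
p(u,x)+|\partial_up(u,x)|\le Ce^{-\min(u^2,N^2)/C}.
\end{equation}
We also claim that, for each $u$, both $p$ and $\partial_up$ converge uniformly on $|x|\le l$ to their counterparts for $L_\infty$.

To reach $[-l-1,l+1]$ from a distant $u$, the diffusion must cross a part of the window of length $\min(|u|,\alpha N)-l-1$. Its coefficients are bounded there. The exponential martingale inequality, applied from the midpoint of that part, bounds the probability of a crossing within time $2t$ by the right side of (\ref{heat}). The same bound therefore holds for the integral of the density over times in $(0,2t)$ and $|x|<l+1$. On this rectangle the forward equation is uniformly parabolic, with uniformly smooth coefficients. Interior estimates \cite{Lieb} then bound $p$, $\partial_xp$ and $\partial_x^2p$, at time $t$ and for $|x|\le l$, by a constant times that integral. Since the coefficients converge, the diffusion converges in law, and the Arzel\`a--Ascoli theorem gives uniform convergence of $p$ and $\partial_xp$. The same argument applies to $\tilde p$, and (\ref{shift}) gives the claims for $\partial_up$.

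It remains to show that $\|K\|\le C$. Bounds on the real line suffice, because for real $q$ of degree less than $N$, and $\kappa$ large enough,
\begin{equation}\label{bern}
\|q\|\le C\sup|wq|,\qquad
\|q\|\le C\sup_x\Big|\int_0^xwq\Big|.
\end{equation}
The suprema are over the window, and the constants depend only on $\alpha$ and $C_0$. Passing in this way from real bounds to entire functions of exponential type follows Levin and Lubinsky's treatment of unitary ensembles \cite{LL}.

To prove (\ref{bern}), normalize the supremum in question to $1$, and replace $w$ by the polynomial
\[
m=\ell^N,\qquad\ell(x)=1+c_Nx/N-C_0x^2/N^2.
\]
Fix $0<\eta\le\alpha$ so that $|\ell-1|\le\frac12$ on the complex disc $|x|\le\eta N$. On its real diameter $(\log m)''\le-C_0/N$. So $\log(m/w)$ is concave, with zero value and slope at $0$, and $m/w$ decreases from $1$ on both sides. It follows that $|mq|\le1$ there in the first case. In the second case $|\int_0^xmq|\le1$, by the second mean value theorem. Bernstein's inequality \cite{DL} implies that a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$, is bounded by $e^{d|x|}$ for complex $x$. Our degrees are at most $3N$, so $|mq|\le Ce^{3|x|/\eta}$, using Cauchy's estimate to differentiate in the second case. On the disc $|1/m|\le e^{C|x|}$, and therefore $|q|\le Ce^{C|x|}$. Cauchy's estimate on the circle $|x|=\eta j$ now gives $|q^{(j)}(0)|\le C\kappa^j$ for $j<N$, as required.

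The real bounds come from a known representation of $K$ by characteristic polynomials (cf.\ \cite{BStr}):
\begin{equation}\label{heine}
K=(y-x)h,\qquad h=\frac{2Z_{N-2}}{Z_N}\langle\chi(x)\chi(y)\rangle_{N-2}.
\end{equation}
Here $\chi(x)=\prod(x-u_j)$, the product being over $N-2$ levels with multiplicity, and the weight is the same $w$. To see this, recall that for $j<k$ the entry $(M^{-1})_{jk}$ is $(-1)^{j+k}/\Pf M$ times the Pfaffian of $M$ with rows and columns $j,k$ deleted. Apply (\ref{dB}) to both Pfaffians. The sum defining $K$ becomes the Laplace expansion of $\Delta(x,y,u)=(y-x)\chi(x)\chi(y)\Delta(u)$ along its first two rows.

For the OE, (\ref{heine}) says that $A^{(0)}$ is twice the initial two-level density with the sign of $(y-x)\chi(x)\chi(y)$ inserted in the average. This sign records the parity of the number of intervening levels, as do the spin variables of \cite{TZ}. For any intervals $I,I'\subset J$ we get
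\begin{equation}\label{alt}
\int_I\!\int_{I'}A^{(0)}
=2\Big\langle\sum_{u_j\in I,\,u_k\in I'}(-1)^{j+k}\sgn(j-k)\Big\rangle_N.
\end{equation}
The sum vanishes if $I=I'$. For disjoint intervals it is a product of two alternating sums, and has modulus at most $1$. Any pair of intervals splits into at most one equal pair and three disjoint pairs, so (\ref{alt}) has modulus at most $6$. By (\ref{S0}), also $|\int_IS^{(0)}(x,v)\,dx|\le6$ for every $v\in J$. Now $s(x,v)=S^{(0)}(x,v)/w(x)$ is a polynomial in $x$. Applying (\ref{bern}) to it, and to each variable of $K$ in turn, we obtain
\begin{equation}\label{OEbound}
\|K\|\le C,\qquad\sup_{v\in J}\|s(\cdot,v)\|\le C.
\end{equation}

For the SE, the initial level density is $R(x)=w(x)^2h(x,x)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
w(x)w(y)|h(x,y)|\le\sqrt{R(x)R(y)}.
\end{equation}
If $R\le C$ on $|x|\le\alpha N/2$, then (\ref{bern}) for this smaller window gives $\|h\|\le C$. Hence $\|K\|\le C$ after doubling $\kappa$.

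This bound on $R$ need not be assumed. Put $\Lambda=R(0)$, ignoring its normalization for the moment, and suppose first that $R\le2\Lambda$ on the window. Then $\|h\|\le C\Lambda$ by (\ref{CS}), so $R\ge\Lambda/2$ on an interval $I\subset[0,1]$ of fixed length. The number $n_I$ of double levels in $I$ thus satisfies $\Lambda/C\le\langle n_I\rangle_N\le\Lambda$. With sums over distinct double levels, $\chi'^2-\chi\chi''=2\chi^2\sum(x-u_j)^{-2}$, and so
\[
\int_Iw^2(h_{xy}-h_{xx})\big|_{y=x}dx
=\Big\langle\sum_{u_i\in I}\sum_{j\ne i}\frac4{(u_i-u_j)^2}\Big\rangle_N.
\]
The left side is at most $C\Lambda$, and the right side is at least $\langle n_I^2-n_I\rangle_N$. Since $\langle n_I\rangle_N^2\le\langle n_I^2\rangle_N$, we get $\Lambda\le C$. Only the bounds on $w$ in (\ref{smooth}) were used.

The general case follows by a rescaling device familiar from regularity theory. Let $x_*$ maximize $(\alpha N-|x|)R(x)$ on the window, and put $\theta=(\alpha N-|x_*|)/(2\alpha N)$. In the variable $(x-x_*)/\theta$ the bounds on $w$ persist on the new window, and the density there is at most twice its central value $\theta R(x_*)$. Hence $\theta R(x_*)\le C$. By maximality, $R\le4C$ on $|x|\le\alpha N/2$.

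We can now take the limit in (\ref{kernels}). By (\ref{S0}), $A^{(0)}$ equals $-\partial_yS^{(0)}$ for the OE and $\int_x^yS^{(0)}(x,v)\,dv$ for the SE. Thus (\ref{input}) gives $A^{(0)}\to A(x-y;0)$ as distributions. Since $\|K\|\le C$, Montel's theorem gives $K\to e^{-c(x+y)}A(x-y;0)$ locally uniformly, with all derivatives. So (\ref{back}) applies to $K$ in either or both variables, which settles $A_N$.

For the OE the other two kernels are
\begin{align*}
S_N&=\int p(v,y)w(v)\,T_x^{-1}s(x,v)\,dv,\\
B_N&=\iint p(u,x)w(u)\,p(v,y)w(v)\,B^{(0)}(u,v)\,du\,dv,
\end{align*}
where $B^{(0)}=-\epsilon(u-v)+\int_v^uS^{(0)}(x,v)\,dx$. The last integral equals $\int\epsilon(u-x)S^{(0)}(x,v)\,dx$, because the latter is antisymmetric in $u,v$ and has the same $u$-derivative. The function $B^{(0)}$ is uniformly bounded, as shown after (\ref{alt}), and tends to $B(u-v;0)$. Also (\ref{back}) applies to $s(\cdot,v)$, by (\ref{input}) and (\ref{OEbound}). For the SE, (\ref{omega}) expresses $S_N$ and $B_N$ as integrals, with weight $W$, of products of $p$, $\partial_up$, and derivatives of $K$ or $T_x^{-1}K$ of order at most one in each variable.

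In both cases (\ref{smooth}), (\ref{growth}) and (\ref{heat}) dominate the integrands inside the window by a factor $Ce^{C|u|-u^2/C}$ for each integration variable $u$. By (\ref{tail}), the rest of the domain contributes at most $e^{-N^2/C+o(N^2)}$. Dominated convergence therefore applies, uniformly for bounded $x,y$. For the SE we then integrate by parts in the limiting Gaussian integrals, and read $B(r;0)$ as $\delta'(r)-S'(r)$. The result for both crossovers is
\begin{equation}\label{three}
\begin{aligned}
e^{c(x+y)}A_N&\to U_x^{-1}U_y^{-1}A(x-y;0),\\
e^{c(x-y)}S_N&\to U_x^{-1}U_y^{\dagger}S(x-y),\\
e^{-c(x+y)}B_N&\to U_x^{\dagger}U_y^{\dagger}B(x-y;0),
\end{aligned}
\end{equation}
where $U=e^{cx}e^{tL_\infty}e^{-cx}$. With $\gamma=e^{t(c^2-\mu c)}$ and $\xi=t(\mu-2c)$,
\begin{equation}
U^{-1}=\gamma^{-1}e^{-\xi\partial-t\partial^2},\qquad
U^\dagger=\gamma\,e^{-\xi\partial+t\partial^2}.
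\end{equation}
Both operators translate by the same amount, and this has no effect on a function of $x-y$. Moreover $e^{\pm t\partial^2}$ multiplies a Fourier mode by $e^{\mp tk^2}$. The limits in (\ref{three}) are therefore $\gamma^{-2}A(x-y;\lambda)$, $S(x-y)$ and $\gamma^2B(x-y;\lambda)$. In the Pfaffian, the two indices belonging to $x_j$ carry the reciprocal factors $(\gamma e^{cx_j})^{\pm1}$, which cancel. This proves (\ref{limit}). The case $n=1$ shows that the unfolded density tends to $1$, so dividing $R_n$ by $R_1(x_1)\cdots R_1(x_n)$, as in \cite{KP}, gives the same limit.

We return to the original variable to discuss the weights covered. Suppose that $-N^{-1}\log w$ has two bounded derivatives as a function of $x/l_N$ near a fixed interior point $x_0/l_N$, and that $\rho$ is of order $N/l_N$. Then (\ref{smooth}) holds if $l_N$ is $O(\sqrt N)$, $O(N)$ or $1$ in the three families, with $a,b=O(N)$. These are the natural widths of the spectra, and the shape of the level density plays no role. For the classical weights, (\ref{input}) is the result of \cite{RM,PG} used in \cite{KP}. It is also proved, at interior points of the limiting spectrum, for $w=x^\zeta e^{-Q(x)}$ on $[0,\infty)$, where $\zeta>0$ and $Q$ is a nonconstant polynomial with positive leading coefficient (Theorem 1.6 of \cite{DGKV}). The same is true of $w=e^{-NV(x/\sqrt N)/2}$ on $\mathbb R$, where $V$ is a confining polynomial with a generic equilibrium measure on one or several intervals (Theorem 3 of \cite{Shch}). Generic means that the density is positive inside its support and has square-root edges, and that the variational inequality is strict outside. In all these examples (\ref{smooth}) holds and the integral in (\ref{tail}) is $e^{O(N\log N)}$, so (\ref{limit}) follows with no further assumption.

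In summary, both crossovers in all three families are governed by the forward diffusion and by the backward diffusion of one polynomial. Under (\ref{smooth}) the backward step is a bounded operation. Together with the tail condition (\ref{tail}), this carries the sine limit of the initial ensemble into the Pandey--Mehta correlations for every $\lambda>0$, with the initial level density entering only through (\ref{lambda}).

\begin{thebibliography}{99}
\bibitem{RM} M. L. Mehta, \textit{Random Matrices}, 3rd ed. (Elsevier, Amsterdam, 2004).
\bibitem{Bnkr} C. W. J. Beenakker, Rev. Mod. Phys. \textbf{69}, 731 (1997).
\bibitem{Dys} F. J. Dyson, J. Math. Phys. \textbf{3}, 1191 (1962).
\bibitem{PM} A. Pandey and M. L. Mehta, Commun. Math. Phys. \textbf{87}, 449 (1983); M. L. Mehta and A. Pandey, J. Phys. A \textbf{16}, 2655 (1983).
\bibitem{PS} A. Pandey and P. Shukla, J. Phys. A \textbf{24}, 3907 (1991).
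\bibitem{FNH} P. J. Forrester, T. Nagao, and G. Honner, Nucl. Phys. B \textbf{553}, 601 (1999).
\bibitem{Kat} M. Katori, J. Stat. Phys. \textbf{146}, 249 (2012); arXiv:1104.1864.
\bibitem{EZ} B. Eisley and A. Zhang, arXiv:2612.06497.
\bibitem{KP} S. Kumar and A. Pandey, Phys. Rev. E \textbf{79}, 026211 (2009); arXiv:1105.5390.
\bibitem{KP2} S. Kumar and A. Pandey, Ann. Phys. (N.Y.) \textbf{326}, 1877 (2011); see also arXiv:1105.4353.
\bibitem{TW} C. A. Tracy and H. Widom, J. Stat. Phys. \textbf{92}, 809 (1998).
\bibitem{Rains} E. M. Rains, arXiv:math/0006097. Theorem 1.1 there gives the correlations of a general density of determinant-times-Pfaffian form.
\bibitem{BS} A. Borodin and C. D. Sinclair, Commun. Math. Phys. \textbf{291}, 177 (2009).
\bibitem{dB} N. G. de Bruijn, J. Indian Math. Soc. \textbf{19}, 133 (1955).
\bibitem{Lieb} G. M. Lieberman, \textit{Second Order Parabolic Differential Equations} (World Scientific, Singapore, 1996). We use the local maximum estimate and the interior Schauder estimate.
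\bibitem{LL} E. Levin and D. S. Lubinsky, Adv. Math. \textbf{219}, 743 (2008).
\bibitem{DL} R. A. DeVore and G. G. Lorentz, \textit{Constructive Approximation} (Springer, Berlin, 1993), Chap. 4.
\bibitem{BStr} A. Borodin and E. Strahov, Commun. Pure Appl. Math. \textbf{59}, 161 (2006).
\bibitem{TZ} R. Tribe and O. Zaboronski, arXiv:1212.6949; arXiv:2308.06841.
\bibitem{PG} A. Pandey and S. Ghosh, Phys. Rev. Lett. \textbf{87}, 024102 (2001); S. Ghosh and A. Pandey, Phys. Rev. E \textbf{65}, 046221 (2002).
\bibitem{DGKV} P. Deift, D. Gioev, T. Kriecherbauer, and M. Vanlessen, J. Stat. Phys. \textbf{129}, 949 (2007); arXiv:math-ph/0612007.
\bibitem{Shch} M. Shcherbina, Commun. Math. Phys. \textbf{307}, 761 (2011); arXiv:1004.2765.
\end{thebibliography}

\end{document}
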